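\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{On Nondegenerate Q-matrices with No Large Proper Q-submatrix under Principal Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the Q-property of the linear complementarity problem passes to lower dimensions.
We prove that every nondegenerate Q-matrix of order $n\geq 8$ has a principal pivot transform with a proper principal Q-submatrix of order at least $\lfloor(\log_2 n-1)/2\rfloor$.
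Our main result shows that this is optimal up to a constant factor: for infinitely many $n$, there is a non-empty open set of nondegenerate Q-matrices of order $n$ for which all such submatrices have order at most $(2+o(1))\log_2 n$.
In the corresponding coverings of Euclidean space, all generators are lazily surrounded and none is self surrounded, in the sense of Ghorbal and Kozaily.
Moreover, no complementary cone has more than $(2+o(1))\log_2 n$ separating facets, which is also optimal up to a constant factor for nondegenerate matrices.
By contrast, a nondegenerate matrix of order $n\geq2$ and nonzero degree always has such a submatrix of order at least $n/2$.
\end{abstract}

\paragraph{AMS/MSC.} 90C33, 52C17, 06E30.

\section*{Introduction}
A real $n\times n$ matrix $M$ is a \emph{Q-matrix} if the linear complementarity problem $w-Mz=q$, $w,z\geq0$, $w.z=0$, can be solved for every $q\in\bbr^n$ (cf.~\cite{CPS}).
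Equivalently, $\bbr^n$ is covered by the $2^n$ \emph{complementary cones} obtained by picking one generator in each pair $\{e_i,-M_i\}$, where $M_i$ is the $i$th column of $M$~\cite{Murty}.
The matrix is \emph{nondegenerate} if none of its principal minors vanishes.
The generators of any complementary cone then form a basis, and rewriting the problem in that basis replaces $M$ by a \emph{principal pivot transform}, which is a Q-matrix exactly when $M$ is.

The best understood Q-matrices can be handled by induction on the dimension.
The P-matrices, whose cones partition the space~\cite{STW}, are closed under taking principal submatrices, and \cite{Cottle} identified the largest subclass of Q-matrices with this property.
At the other extreme, if $S$ is the matrix of an $n$-cycle, no proper principal submatrix of $2S-\Id$ is a Q-matrix, as each has a row without positive entries.
This failure is only an effect of the chosen basis: the inverse of $2S-\Id$ is positive, so all its principal submatrices are Q-matrices.
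The question that is intrinsic to the covering is therefore the following.
\emph{How large a proper principal Q-submatrix can one find in some principal pivot transform of a Q-matrix?}

The two ends of this question appear in~\cite{GK}.
At the lower end, their Proposition~4 states that, in a covering, each pair is separated by a complementary hyperplane.
For a nondegenerate matrix, this provides Q-submatrices of order $1$.
At the upper end, Q-submatrices of order $n-1$ correspond to the generators they call \emph{self surrounded}, a notion on which their characterization of $3\times3$ Q-matrices is built.
They point out that some generators of a covering may fail to be self surrounded, in which case they lie in a cone rooted at their partner.
They also report that, for $n=3$, if all generators are \emph{lazily surrounded}, that is interior to such a cone, then all are self surrounded~\cite[Section~5.4]{GK}.
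A generic Q-matrix of order $3$ thus has a self surrounded generator.
Other features of dimension $3$ are known to disappear in dimension $4$: the nondegenerate Q-matrices no longer form an open set~\cite{KW}, and lazy surrounding of all generators no longer implies covering~\cite{Morris}.
It is also known that a Q-matrix may have degree zero (see~\cite{HS,Sridhar} for the degree theory of the problem).
We are not aware of an earlier bound on the above question, in either direction, for general nondegenerate Q-matrices of large order.

Section~\ref{sec:links} restates the question in terms of \emph{links} of faces, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:criterion} gives a covering criterion that does not require a nonzero degree.
Section~\ref{sec:tree} applies it to arrangements modeled on a decision tree, from which Section~\ref{sec:main} extracts the announced matrices.
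All logarithms are in base $2$.

\textbf{Contributions.}
All the results listed here concern nondegenerate matrices.
Proposition~\ref{prop:half} shows that a nonzero degree forces, after pivoting, a proper principal Q-submatrix of at least half the order.
Theorem~\ref{thm:lower} shows that, whatever its degree, a Q-matrix of order at least $2\cdot4^k$ has one of order between $k$ and $2k-1$.
Proposition~\ref{prop:simon} gives a logarithmic lower bound on the number of pairs separated by the facets of a single cone.
Theorem~\ref{thm:main}, our main result, constructs for infinitely many orders an open set of Q-matrices that meet both logarithmic bounds within a factor $4+o(1)$ (Corollary~\ref{coro:log}).
These matrices cannot be obtained from a smaller Q-matrix by adding rows and columns and then pivoting, unless one starts from a matrix of order $O(\log n)$.

\section{Links}\label{sec:links}
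We mostly use the vocabulary of~\cite{GK}.
An \emph{arrangement} $\cA$ of order $n$ is a list of $n$ pairs, or \emph{dyads}, $\{a_i,a'_i\}$ in an $n$-dimensional real vector space $V$.
A \emph{state} is a vector $b\in\{0,1\}^n$. It selects $a_i$ when $b_i=1$ and $a'_i$ when $b_i=0$, and the selected vectors span the \emph{c-cone} $C_b$, which is said to be \emph{rooted} at each of them.
The arrangement is \emph{covering} if the union of its c-cones is $V$, and \emph{nondegenerate} if every state selects a basis.
The arrangement of a matrix $M$ is given by $a_i=e_i$ and $a'_i=-M_i$.

Let $\cA$ be nondegenerate.
If $B$ lists the vectors selected by $b$ and $B'$ their partners, then $\cA$ is the arrangement of $M^b=-B^{-1}B'$, up to a change of basis and swaps within dyads.
The matrices $M^b$ are the principal pivot transforms.

\begin{definition}[Sign function]
Fix an orientation of $V$. The \emph{sign function} $g:\{0,1\}^n\to\{\pm1\}$ of $\cA$ maps $b$ to the sign of the determinant of the basis it selects.
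An index $i$ is \emph{sensitive} at $b$ if flipping $b_i$ changes $g(b)$.
\end{definition}

So $i$ is sensitive at $b$ exactly when the hyperplane spanned by the other generators of $C_b$ separates $a_i$ from $a'_i$, or equivalently when $M^b_{ii}>0$.
We then call the corresponding facet of $C_b$ \emph{separating}.

\begin{definition}[Link]
Let $K$ be a proper subset of the indices and let $\beta\in\{0,1\}^K$.
The \emph{link} $\cA/\beta$ is formed by the images of the dyads $\{a_i,a'_i\}$, $i\notin K$, in the quotient of $V$ by the span of the vectors selected by $\beta$.
The indices outside $K$ are called \emph{free}. The link is \emph{proper} if $K\neq\emptyset$.
\end{definition}

A link is a nondegenerate arrangement of order $n-|K|$, and its own links are links of $\cA$.
Its sign function is, up to a global sign, the restriction of $g$ to the states extending $\beta$.
For any such state $b$, it is the arrangement of the principal submatrix of $M^b$ on the free indices.
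Hence \emph{the covering links are the principal Q-submatrices of the principal pivot transforms}.

A generator is \emph{self surrounded} if the c-cones rooted at it cover one of its neighborhoods. This happens if and only if its link, of order $n-1$, is covering~\cite[Proposition~8]{GK}.
It is \emph{lazily surrounded} if it is interior to a c-cone rooted at its partner.

We end this section with the nondegenerate case of~\cite[Proposition~4]{GK}, which has a short proof.

\begin{lemma}\label{lem:sep}
The sign function of a nondegenerate covering arrangement depends on all its variables.
\end{lemma}
\begin{proof}
Let $C_b$ contain $-a_i-a'_i$, with $b_i=1$ say.
In the basis selected by $b$, the $i$th coordinate of $a'_i$ is at most $-1$. So $i$ is sensitive at $b$.
\end{proof}

\section{Unavoidable Covering Links}\label{sec:lower}

\subsection{Degrees of Links}
Let $\cA$ be nondegenerate and set $\sigma(b)=(-1)^{b_1+\dots+b_n}g(b)$.
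Call $q\in V$ \emph{generic} if it has no zero coordinate in any of the $2^n$ selected bases.
The sum of $\sigma(b)$ over the states with $q\in C_b$ is the same for all generic $q$~\cite[Section~6.1]{CPS}.
We denote it by $\deg\cA$; up to sign, it is the usual degree of the complementarity problem.
As the c-cones are closed, an arrangement of nonzero degree is covering.

For a generic $q$, let $J_b(q)$ be the set of indices at which $q$ has a negative coordinate in the basis selected by $b$. (These sets define the cube orientations of~\cite{SW} in the case of P-matrices.)
For a set of indices $J$, put
\[
\delta(J)=\sum_{b\,:\,J_b(q)=J}\sigma(b)\enspace.
\]
Up to the factor $(-1)^{|J|}$, this is the degree of the arrangement obtained by negating both vectors of each dyad in $J$. So it does not depend on $q$.
Replacing $q$ by $-q$ gives $\delta(J)=\delta(J^c)$.
Moreover, $\delta(\emptyset)=\deg\cA$ and $\sum_J\delta(J)=\sum_b\sigma(b)$.

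\begin{proposition}\label{prop:half}
Let $\cA$ be a nondegenerate arrangement of order $n$.
\begin{enumerate}
\item If $\sum_b\sigma(b)\neq0$, then some link of order at least $n/2$, possibly $\cA$ itself, has nonzero degree.
\item If $n\geq2$ and $\deg\cA\neq0$, then some proper link of order at least $n/2$ has nonzero degree.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $b$ extend $\beta\in\{0,1\}^K$. The image of a generic $q$ is generic for $\cA/\beta$, and it belongs to the image of $C_b$ if and only if $J_b(q)\subseteq K$. Thus
\[
\sum_{J\subseteq K}\delta(J)=\sum_{\beta\in\{0,1\}^K}\pm\deg(\cA/\beta)\enspace.
\]
Suppose that all proper links of order at least $n/2$ have degree zero.
The left-hand side then vanishes for $1\leq|K|\leq n/2$, and induction on $|K|$ gives
\begin{equation}\label{eq:alt}
\delta(K)=(-1)^{|K|}\deg\cA\qquad\text{for }|K|\leq n/2\enspace.
\end{equation}
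By taking complements, $|\delta(J)|=|\deg\cA|$ for every $J$.
If $\deg\cA=0$, we get $\sum_b\sigma(b)=0$, which proves the first statement.

If $\deg\cA\neq0$, then $\delta$ never vanishes. For each generic $q$, the map $b\mapsto J_b(q)$ is thus onto, hence bijective, and so $\delta(J_b(q))=\sigma(b)$.
When $b$ is fixed and $q$ varies, $J_b(q)$ takes all possible values. Therefore $\delta$ is constant, which contradicts~\eqref{eq:alt} for $|K|=1$.
\end{proof}

\subsection{Logarithmic Bounds}
For coverings of degree zero, we combine Lemma~\ref{lem:sep} with two known facts about a Boolean function that depends on all of its $n$ variables.
\begin{itemize}
\item If the real multilinear polynomial representing it has degree $d$, then $n\leq6.614\cdot2^d$. This is due to~\cite{CHS}, improving on~\cite{NS}.
\item If at most $s$ indices are sensitive at each state, then $n\leq s\,4^s$~\cite{Simon}.
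\end{itemize}

\begin{theorem}\label{thm:lower}
Let $k\geq1$ and $n\geq2\cdot4^k$. Every nondegenerate covering arrangement of order $n$ has a link of nonzero degree, hence a covering link, whose order is between $k$ and $2k-1$.
\end{theorem}
\begin{proof}
Since $n>6.614\cdot2^{2k-2}$, the polynomial representing $g$ has a nonzero coefficient at some monomial $\prod_{i\in T}b_i$ with $|T|\geq2k-1$.
Up to sign, this coefficient is the sum of $\sigma$ over the subcube of states vanishing outside $T$.
Partition this subcube into subcubes of dimension $2k-1$. The sum of $\sigma$ over one of them is nonzero.
The first statement of Proposition~\ref{prop:half}, applied to the corresponding link of order $2k-1$, ends the proof.
\end{proof}

\begin{proposition}\label{prop:simon}
Every nondegenerate covering arrangement of order $n\geq2$ has a c-cone with at least $\frac12\log n-\frac12\log\log n$ separating facets.
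\end{proposition}
\begin{proof}
The largest number $s$ of separating facets of a c-cone satisfies $n\leq s\,4^s$. So either $s>\log n$ or $4^s\geq n/\log n$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:simon} needs nondegeneracy. Let $v_0,\dots,v_n$ span $\bbr^n$ and sum to zero, and take the dyads $\{v_{i-1},v_i\}$.
There are $n+1$ full-dimensional c-cones, each omitting one $v_j$, and they cover the space. The one omitting $v_j$ can have separating facets only for the indices $j$ and $j+1$.
\end{remark}

\section{A Covering Criterion}\label{sec:criterion}
By Proposition~\ref{prop:half}, the coverings we are after must have degree zero.
We shall verify that they are coverings one line at a time, using the following presentation.

Let $I$ be a set of $n\geq2$ indices, let $\one\in\bbr^I$ be the all-ones vector, and let $V=(\bbr^I/\bbr\one)\times\bbr$. We write $[r]$ for the class of $r\in\bbr^I$.
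Let $E$ be a linear map to $\bbr^I$ and $H$ a linear form, both in the variables $X=(x,x')\in\bbr^I\times\bbr^I$.
The arrangement $\cA(E,H)$ in $V$ is defined by
\[
\sum_{i\in I}(x_ia_i+x'_ia'_i)=\bigl([x+x'-E(X)],\,H(X)\bigr)\enspace.
\]
Every arrangement in $V$ has this form. The case $E=0$ corresponds to rank-one perturbations of $-\Id$, such as the example of Murty recalled in~\cite[Example~2]{GK}.

For a state $b$ and $t\in\bbr^I$, let $X_b(t)$ be given by $x_i=b_it_i$ and $x'_i=(1-b_i)t_i$.
Write $E_bt=E(X_b(t))$ and $H_bt=H(X_b(t))$.
The combination with coefficients $t$ of the vectors selected by $b$ equals $([r],\rho)$ if and only if $H_bt=\rho$ and
\begin{equation}\label{eq:line}
t=\theta\one+r+E_bt\qquad\text{for some }\theta\in\bbr\enspace.
\end{equation}

\begin{definition}[Admissible pair, foot]
The pair $(E,H)$ is \emph{admissible} if, for each state $b$, (i) $\det(\Id-E_b)>0$, (ii) all entries of $\omega_b=(\Id-E_b)^{-1}\one$ are positive, and (iii) $H_b\omega_b\neq0$.
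Under (i) and (ii), the solutions $t$ of~\eqref{eq:line} form a line directed by $\omega_b$. The \emph{foot} $f_b(r)$ is the point of this line whose smallest entry is zero.
\end{definition}

The foot is continuous in $(E,r)$.
Determinants in $V$ can be computed in $\bbr^I\times\bbr$ by appending the column $(-\one,0)$, and
\[
\det\begin{pmatrix}\Id-E_b&-\one\\H_b&0\end{pmatrix}=\det(\Id-E_b)\,H_b\omega_b\enspace.
\]
So an admissible pair gives a nondegenerate arrangement with $g(b)=\operatorname{sign}(H_b\omega_b)$.
The nonnegative solutions of~\eqref{eq:line} are the vectors $f_b(r)+\alpha\omega_b$ with $\alpha\geq0$. Hence
\begin{equation}\label{eq:ray}
([r],\rho)\in C_b\iff g(b)\bigl(\rho-H_bf_b(r)\bigr)\geq0\enspace.
\end{equation}
Each c-cone thus covers a half-line of $\{[r]\}\times\bbr$. The criterion asks that two opposite half-lines overlap or start at the same point.

\begin{proposition}\label{prop:criterion}
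Let $(E,H)$ be admissible and let $R=\{r\in\bbr^I:\min_ir_i=0,\ \max_ir_i=1\}$. Suppose that each $r\in R$ satisfies one of the following conditions.
\begin{itemize}
\item[(A)] There are states $b,\hat b$ with $g(b)=1$, $g(\hat b)=-1$ and $H_bf_b(r)<H_{\hat b}f_{\hat b}(r)$.
\item[(B)] There is a state $b$ such that $f_b(r)$ is positive at every index that is not sensitive at $b$.
\end{itemize}
Then $\cA(E,H)$ is covering, and so are all sufficiently close arrangements.
\end{proposition}
\begin{proof}
Let $r\in R$. Under (A), $C_b$ and $C_{\hat b}$ cover $\{[r]\}\times\bbr$ by~\eqref{eq:ray}.
Under (B), $t=f_b(r)$ vanishes at a sensitive index $i$. Let $\hat b$ be obtained by flipping $b_i$.
Then $X_{\hat b}(t)=X_b(t)$, so that $f_{\hat b}(r)=t$ and $H_{\hat b}t=H_bt$, while $g(\hat b)=-g(b)$. Again the line is covered.

Either condition implies that $g$ takes both values. As all feet vanish for $r=0$, the line $\{[0]\}\times\bbr$ is covered too.
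Every other class $[r]$ is a positive multiple of the class of an element of $R$, so $\cA(E,H)$ is covering.

Admissibility is an open condition and $g$ is locally constant in $(E,H)$. Hence (A) and (B) are open conditions on $(E,H,r)$.
Since $R$ is compact, the hypothesis holds on a neighborhood of $(E,H)$.
Finally, $(E,H)\mapsto\cA(E,H)$ is affine and onto, and is therefore an open map.
\end{proof}

\section{Tree Arrangements}\label{sec:tree}
Decision trees are the standard examples of Boolean functions that depend on exponentially many variables while reading few of them at a time (cf.~\cite{NS,CHS}).
We realize such a function as a sign function.
Condition (B) then asks that the foot vanish only at indices which the tree is reading.
We add two competing terms to $E$.
A \emph{penalty} lowers the entries of the foot at the indices which are not being read.
A \emph{vote}, spread over many indices, can be directed against the penalty.
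The vote wins in the whole arrangement, and loses in the links that have too few free indices.

\subsection{Construction}
Fix an integer $h\geq21$ and set
\[
m=2^{h-2},\qquad P=\frac{m}{50h}\enspace.
\]
The construction has a parameter $\eps>0$. All limits and all $O(\cdot)$ terms in this section refer to $\eps\to0$ with $h$ fixed.

The vertices of the tree are the binary words $v$ of length $|v|\leq h$. The root $o$ is the empty word, the children of $v$ are $v0$ and $v1$, and $u\preceq v$ means that $u$ is a prefix of $v$.
The $4m-1$ words of length less than $h$ are the \emph{nodes}.
Among the words of length $h$, the $m$ words starting with $11$ are the \emph{voting leaves}, which form a set $\Lambda$, and the others are the \emph{control leaves}.
A \emph{unit} is a node or a voting leaf. Each unit $v$ owns two indices $v^+$ and $v^-$.
Together with one extra index $*$, they form a set $I$ of $10m-1$ indices.

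We make two choices.
First, each index owned by a unit $v\neq o$ is assigned to a control leaf whose first letter differs from that of $v$.
There are $4m-2$ indices to assign to the $m$ control leaves starting with $1$, and $6m-2$ indices to assign to the $2m$ control leaves starting with $0$.
So we can require that the set $S_\lambda$ of indices assigned to a control leaf $\lambda$ have at most four elements.

Second, each unit $v$ receives a vector $c_v\in\{\pm1\}^\Lambda$, in such a way that the vectors of any two units differ in at least $m/4$ places.
They can be chosen greedily: by Hoeffding's inequality each chosen vector excludes at most a fraction $\exp(-m/8)$ of the cube, there are fewer than $5m$ units, and $5m\exp(-m/8)<1$.

Write $y_i=x_i-x'_i$. We attach a linear form to each vertex by
\begin{align*}
H_\lambda&=5y_*+\textstyle\sum_{i\in S_\lambda}y_i&&\text{if $\lambda$ is a control leaf,}\\
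H_\lambda&=y_*+3y_{\lambda^+}+3y_{\lambda^-}&&\text{if $\lambda$ is a voting leaf,}\\
H_v&=x_{v^+}-x_{v^-}+\eps^2H_{v0}&&\text{if $v$ is a node,}
\end{align*}
and we let $H=H_o$. The vote and the penalty of a unit $v$ are the forms
\[
G_v=\sum_{\lambda\in\Lambda}c_v(\lambda)\,(y_{\lambda^+}+y_{\lambda^-}),\qquad
D_v=\sum_{u\,:\,u0\preceq v}x_{u^-}+\sum_{u\,:\,u1\preceq v}x'_{u^-}\enspace.
\]
Finally, the components of $E$ are
\begin{align*}
E_{v^-}&=-\eps\,(G_v+PD_v)&&\text{for every unit $v$,}\\
E_{v^+}&=E_{v^-}&&\text{if $v$ is a voting leaf,}\\
E_{v^+}&=E_{v^-}+\eps^2(H_{v1}-H_{v0})&&\text{if $v$ is a node,}\\
E_*&=x_{o^+}+x_{o^-}\enspace.
\end{align*}
We denote $\cA(E,H)$ by $\cA_\eps$.

For a state $b$, put $s_i=2b_i-1$, so that $y_i=s_it_i$ at $X_b(t)$.
The \emph{walk} of $b$ starts at the root. At a node $v$ with $b_{v^+}=b_{v^-}=j$, it moves to the child $vj$. It ends when it reaches a leaf or a node whose two bits differ.

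Let $t$ solve~\eqref{eq:line}, and evaluate all forms at $X_b(t)$.
At a node $v$ we have $t_{v^+}=t_{v^-}+r_{v^+}-r_{v^-}+\eps^2(H_{v1}-H_{v0})$. Substituting this in the definition of $H_v$ gives
\begin{equation}\label{eq:switch}
H_v=(b_{v^+}-b_{v^-})\,t_{v^-}+b_{v^+}(r_{v^+}-r_{v^-})+\eps^2H_{vj},\qquad j=b_{v^+}\enspace.
\end{equation}
Consequently, if the walk ends at the vertex $\eta$, then
\begin{equation}\label{eq:walk}
H=\eps^{2|\eta|}H_\eta+\sum_{u\,:\,u1\preceq\eta}\eps^{2|u|}(r_{u^+}-r_{u^-})\enspace.
\end{equation}

\begin{lemma}\label{lem:sign}
For small $\eps>0$, the pair $(E,H)$ is admissible. If the walk of $b$ ends at $\eta$, then
\[
g(b)=\begin{cases}
b_{\eta^+}-b_{\eta^-}&\text{if $\eta$ is a node,}\\
s_*&\text{if $\eta$ is a control leaf,}\\
\operatorname{sign}(s_*+s_{\eta^+}+s_{\eta^-})&\text{if $\eta$ is a voting leaf.}
\end{cases}
\]
In particular, at most $2h+3$ indices are sensitive at any state.
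\end{lemma}
\begin{proof}
For $\eps=0$, Eq.~\eqref{eq:line} reads
\begin{equation}\label{eq:zero}
t_i=\theta+r_i\quad(i\neq*),\qquad t_*=\theta+r_*+b_{o^+}t_{o^+}+b_{o^-}t_{o^-}\enspace.
\end{equation}
So $\det(\Id-E_b)\to1$, and the entries of $\omega_b$ tend to $1$, except at $*$ where the limit is $1+b_{o^+}+b_{o^-}$.
The vector $\omega_b$ solves~\eqref{eq:line} for $r=0$. By~\eqref{eq:walk}, $H_b\omega_b$ has the sign of $H_\eta$.

If $\eta$ is a node, then $H_\eta\to b_{\eta^+}-b_{\eta^-}$ by~\eqref{eq:switch}.
If $\eta$ is a control leaf, the term $5y_*$ dominates because $|S_\eta|\leq4$.
If $\eta$ is a voting leaf, then $b_{o^+}=b_{o^-}=1$ and $H_\eta\to3(s_*+s_{\eta^+}+s_{\eta^-})$.
In each case $g(b)$ is determined by at most $2h$ bits read along the walk and at most three further bits.
\end{proof}

\subsection{Covering}
In the next proof, the leaves serve to show that (A) holds unless the votes carry a weight comparable to that of the penalties. When they do, we obtain (B).

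\begin{proposition}\label{prop:cover}
For small $\eps>0$, $\cA_\eps$ and all sufficiently close arrangements are covering.
\end{proposition}
\begin{proof}
We check the hypothesis of Proposition~\ref{prop:criterion} by contradiction.
Suppose that, along a sequence $\eps\to0$, there are vectors $r^\eps\in R$ satisfying neither (A) nor (B).
Passing to a subsequence, we may assume that $r^\eps\to r\in R$, and that one fixed index $i\neq*$ minimizes $r^\eps$ over $I\setminus\{*\}$.
The foot $f_b(r^\eps)$ tends to the solution $f^0_b$ of~\eqref{eq:zero} with smallest entry zero, which depends on $b$ only through $b_{o^+}$ and $b_{o^-}$.

\emph{Step 1: inequalities at the leaves.}
Let $b$ and $\hat b$ be states whose walks end at the same leaf $\lambda$, with $g(b)=1$ and $g(\hat b)=-1$.
They have the same limit foot $t^0$, and the sum in~\eqref{eq:walk} is the same for both.
Since (A) fails, cancelling this sum, dividing by $\eps^{2h}$ and passing to the limit gives $H_\lambda(X_b(t^0))\geq H_\lambda(X_{\hat b}(t^0))$.

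For a control leaf, let $b$ have $s_*=1$ and $s_j=-1$ for $j\in S_\lambda$, and let $\hat b$ have the opposite values at these indices.
This is compatible with reaching $\lambda$, since no node on the path to $\lambda$ owns an index of $S_\lambda$.
For a voting leaf, let $b$ have $s_{\lambda^+}=s_{\lambda^-}=1$ and $s_*=-1$, and let $\hat b$ have the opposite values. We obtain, respectively,
\begin{equation}\label{eq:tests}
\sum_{j\in S_\lambda}t^0_j\leq5t^0_*,\qquad\qquad t^0_*\leq3(t^0_{\lambda^+}+t^0_{\lambda^-})\enspace.
\end{equation}

\emph{Step 2: consequences for $r$.}
For a leaf starting with $0$, we have $t^0=r$. Thus $r_j\leq5r_*$ for every index $j$ owned by a unit starting with $1$.
As $\min_jr_j=0$, it follows that $r$ vanishes at some index other than $*$.
So, for every state $b$, the limit foot is obtained by taking $\theta=0$ in~\eqref{eq:zero}:
\[
(f^0_b)_j=r_j\quad(j\neq*),\qquad(f^0_b)_*=r_*+b_{o^+}r_{o^+}+b_{o^-}r_{o^-}\enspace.
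\]
Let $Z=r_*+r_{o^+}+r_{o^-}$. Every index other than $*,o^+,o^-$ belongs to some $S_\lambda$, and the voting leaves start with $1$. Hence~\eqref{eq:tests} yields
\begin{equation}\label{eq:balance}
r_j\leq5Z\quad(j\in I),\qquad r_{\lambda^+}+r_{\lambda^-}\geq Z/3\quad(\lambda\in\Lambda)\enspace.
\end{equation}
In particular $Z>0$, because $\max_jr_j=1$. Also $r_*>0$, because $Z/3\leq r_{\lambda^+}+r_{\lambda^-}\leq10r_*$ for $\lambda\in\Lambda$.

\emph{Step 3: a state satisfying (B).}
Let $v$ be the unit that owns $i$. Choose a state $b$ whose walk reaches $v$, with $s_*=-1$, and with the following further bits.
\begin{itemize}
\item If $v$ is a voting leaf, then $(b_{v^+},b_{v^-})=(1,1)$.
\item If $v$ is a node, then $(b_{v^+},b_{v^-})=(1,0)$. Each child of $v$ receives the bits $(0,1)$ if it is a node, and $(0,0)$ if it is a voting leaf.
\item At most two voting leaves have received their bits so far. On all the others, $s_{\lambda^+}=s_{\lambda^-}=c_v(\lambda)$.
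\end{itemize}
By Lemma~\ref{lem:sign}, $g(b)=1$, and flipping either bit of $v$ gives the value $-1$. So $v^+$ and $v^-$ are both sensitive at $b$.

Let $t=f_b(r^\eps)$. Since $r_*>0$, we have $t_*>0$ for small $\eps$.
Let $j$ be owned by a unit $w\neq v$. Subtracting two rows of~\eqref{eq:line} and using $r^\eps_j\geq r^\eps_i$, we get
\[
t_j-t_i\geq\eps\,\bigl(G_v-G_w+PD_v-PD_w\bigr)+O(\eps^2)\enspace.
\]
We bound the limit of the bracket using~\eqref{eq:balance}.
The difference $G_v-G_w$ is the sum of $2c_v(\lambda)(y_{\lambda^+}+y_{\lambda^-})$ over the leaves where $c_v$ and $c_w$ differ, of which there are at least $m/4$.
With at most two exceptions, each term tends to $2(r_{\lambda^+}+r_{\lambda^-})\geq2Z/3$. The limit of an exceptional term is at least $-20Z$.
Moreover, $D_v\geq0$ and the limit of $D_w$ is at most $5hZ$. The limit of the bracket is therefore at least
\[
Z\Bigl(\frac23\Bigl(\frac m4-2\Bigr)-40-\frac m{10}\Bigr)=Z\Bigl(\frac m{15}-\frac{124}3\Bigr)>0\enspace.
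\]
Hence $t_j>t_i\geq0$ for small $\eps$. The foot is then positive outside $\{v^+,v^-\}$, so $r^\eps$ satisfies (B), a contradiction.
\end{proof}

\subsection{Holes in the Links}

\begin{proposition}\label{prop:holes}
For small $\eps>0$, no link of $\cA_\eps$ whose order $k$ satisfies $2h+3<k\leq P/4$ is covering.
\end{proposition}
\begin{proof}
There are finitely many links, so it is enough to treat one of them, given by $\beta\in\{0,1\}^K$.
A chain for $\preceq$ contains at most $h+1$ units, and these own at most $2h+2$ indices.
Since $k>2h+3$, there are two free indices $i$ and $j$ owned by incomparable units $v$ and $w$, respectively. Neither unit is the root.

\emph{Step 1: the uncovered vector.}
Define $p\in\{0,1\}^I$ as follows. Set $p_i=p_j=0$. If $v$ is a node, let $p$ vanish at its other index as well, and do the same for $w$. All remaining entries are $1$.
For a unit $u$, let
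\[
\gamma_u=\sum_{\lambda\in\Lambda}c_u(\lambda)\sum_{\ell\in\{\lambda^+,\lambda^-\}\cap K}(2\beta_\ell-1)\enspace.
\]
This is the part of $G_u(X_b(p))$ contributed by the indices in $K$, for any $b$ extending $\beta$, since $p=1$ at the indices in $K$ that belong to voting leaves.
Set $r_*=1$, and $r_\ell=p_\ell+\eps\gamma_u$ when $\ell$ is owned by $u$.
Note that $r_{u^+}=r_{u^-}$ at every node $u$.

We show that the image of $([r],0)$ is not covered in the link.
If it were, then for some $b$ extending $\beta$, the form $H_b$ would vanish at a solution of~\eqref{eq:line} that is nonnegative at all free indices.
Fix $b$ extending $\beta$, and let $t$ be the solution of~\eqref{eq:line} with $\min(t_i,t_j)=0$.
Every solution that is nonnegative at $i$ and $j$ has the form $t+\alpha\omega_b$ with $\alpha\geq0$, and $g(b)H_b\omega_b>0$.
So it suffices to prove that $g(b)H_bt>0$. Let the walk of $b$ end at $\eta$. The sum in~\eqref{eq:walk} vanishes, and we are left to prove that
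\begin{equation}\label{eq:goal}
g(b)\,H_\eta(X_b(t))>0\enspace.
\end{equation}

\emph{Step 2: expansion of $t$.}
By~\eqref{eq:zero}, the entries of $(\Id-E_b)^{-1}r$ at $i$ and $j$ are $O(\eps)$.
As $t=(\Id-E_b)^{-1}r+\theta\omega_b$, it follows that $\theta=O(\eps)$, that $t_\ell=p_\ell+O(\eps)$ for $\ell\neq*$, and that $t_*=1+b_{o^+}+b_{o^-}+O(\eps)$.
Substituting back in~\eqref{eq:line} gives, for $\ell$ owned by a unit $u$,
\begin{equation}\label{eq:expand}
t_\ell=p_\ell+\theta-\eps\,(\nu_u+Pd_u)+O(\eps^2),
\end{equation}
where $\nu_u=G_u(X_b(p))-\gamma_u$ and $d_u=D_u(X_b(p))$.
Only free indices contribute to $\nu_u$, so $|\nu_u|\leq k$.

\emph{Step 3: the walk ends outside $\{v,w\}$.}
If $\eta$ is a unit, then $p=1$ at both of its indices, and $H_\eta$ has the same limit as in the proof of Lemma~\ref{lem:sign}.
If $\eta$ is a control leaf, the term $5y_*$ still dominates. So~\eqref{eq:goal} holds.

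\emph{Step 4: the walk ends at $v$ or $w$.}
By symmetry, let $\eta=v$. Then $d_v=0$.
At the longest common prefix $u$ of $v$ and $w$, the walk turns away from $w$, and $p_{u^-}=1$. Thus $d_w\geq1$.
From $t_j\geq0$ and~\eqref{eq:expand} we get $\theta\geq\eps(P-k)+O(\eps^2)$. As $P\geq4k$, this gives
\begin{equation}\label{eq:margin}
t_i\geq\eps(P-2k)+O(\eps^2)\geq2k\eps+O(\eps^2)\enspace.
\end{equation}
If $v$ is a node, then $t_{v^-}=t_i+O(\eps^2)$. By~\eqref{eq:switch}, $g(b)H_v=t_i+O(\eps^2)$, which is positive.

If $v$ is a voting leaf, let $\ell$ be its other index. Here $b_{o^+}=b_{o^-}=1$ and $d_o=0$, so
\[
t_\ell=1+\theta-\eps\nu_v+O(\eps^2),\qquad
t_*=1+\theta+t_{o^+}+t_{o^-}=3+3\theta-2\eps\nu_o+O(\eps^2)\enspace.
\]
Therefore $|3t_\ell-t_*|\leq5k\eps+O(\eps^2)$. Together with~\eqref{eq:margin} and $t_i=O(\eps)$, this shows that
\[
|3t_\ell-t_*|<3t_i<3t_\ell+t_*
\]
for small $\eps$. Each of the positive numbers $t_*$, $3t_i$, $3t_\ell$ is thus smaller than the sum of the other two.
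So $H_v=s_*t_*+3s_it_i+3s_\ell t_\ell$ has the sign of $s_*+s_i+s_\ell$, which is $g(b)$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Q-matrices with No Large Proper Covering Link}\label{sec:main}
The orders of the covering links of $\cA_\eps$ skip an exponentially long interval.
Our matrices come from a smallest covering link above this interval.

\begin{theorem}\label{thm:main}
For every integer $h\geq21$, there exist an integer $n$ with
\[
\frac{2^h}{800h}<n<2^{h+2}
\]
and a non-empty open set of $n\times n$ matrices, each of which is a nondegenerate Q-matrix with the following properties.
\begin{enumerate}
\item No principal pivot transform has a proper principal Q-submatrix of order greater than $2h+3$.
\item No principal pivot transform has more than $2h+3$ positive diagonal entries. Equivalently, no c-cone has more than $2h+3$ separating facets.
\item All $2n$ generators are lazily surrounded, and none is self surrounded.
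\end{enumerate}
\end{theorem}
\begin{proof}
Among nondegenerate arrangements, failing to cover is an open condition: an uncovered vector has a negative coordinate in each selected basis, and this persists under small perturbations.
The same holds for the failure of a given link to cover.
Fix a small $\eps>0$. By Lemma~\ref{lem:sign} and Propositions~\ref{prop:cover} and~\ref{prop:holes}, $\cA_\eps$ has an open neighborhood $U$ whose elements are nondegenerate and covering, have the same sign function as $\cA_\eps$, and have no covering link of order in the interval $(2h+3,P/4]$.

Let $n$ be the least integer greater than $2h+3$ for which there are a partial state $\beta$ with $n$ free indices and a non-empty open set $U'\subseteq U$ such that $\cA/\beta$ is covering for all $\cA\in U'$.
The empty partial state shows that $n$ exists and that $n\leq10m-1<2^{h+2}$.
By the choice of $U$, we have $n>P/4=2^h/(800h)$.

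Let $\beta'$ be a proper extension of $\beta$ with more than $2h+3$ free indices.
By minimality of $n$, every non-empty open subset of $U'$ contains an arrangement $\cA$ for which $\cA/\beta'$ is not covering, and hence an open set of such arrangements.
Shrinking $U'$ once for each $\beta'$, we may assume that, for all $\cA\in U'$, the covering arrangement $\cA/\beta$ has no proper covering link of order greater than $2h+3$.

Fix a state $b$ extending $\beta$, and map $\cA$ to the principal submatrix of $M^b=-B^{-1}B'$ on the free indices.
This map is open. The image of $U'$ is thus a non-empty open set of nondegenerate Q-matrices of order $n$ with the first property.
Their sign functions are restrictions of $g$, up to a global sign and swaps within dyads, so the second property follows from Lemma~\ref{lem:sign}.

Finally, remove from this set the matrices with a vanishing subdeterminant. The set stays open and non-empty, and any $n$ of the $2n$ generators are now linearly independent.
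For $h\geq21$ we have $n-1>2h+3$, so no generator is self surrounded.
Since the c-cones are closed and cover the space, each generator then belongs to a c-cone rooted at its partner. By linear independence, it is interior to that cone.
\end{proof}

As the set is open and the three properties are invariant under positive scaling, there are integer matrices with these properties.
All the matrices of Theorem~\ref{thm:main} have degree zero, by Proposition~\ref{prop:half} and because $n/2>2h+3$.

To compare the bounds, let $\mu(n)$ be the largest integer such that every nondegenerate Q-matrix of order $n$ has, in some principal pivot transform, a proper principal Q-submatrix of order at least $\mu(n)$.
Likewise, let $\pi(n)$ be the largest integer such that every nondegenerate Q-matrix of order $n$ has a c-cone with at least $\pi(n)$ separating facets.

\begin{corollary}\label{coro:log}
For all $n\geq8$,
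\[
\mu(n)\geq\Bigl\lfloor\frac{\log n-1}2\Bigr\rfloor,\qquad\pi(n)\geq\frac{\log n-\log\log n}2\enspace.
\]
For infinitely many $n$, both $\mu(n)$ and $\pi(n)$ are at most $2\log n+2\log\log n+27$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and Proposition~\ref{prop:simon}.
The integer $n$ of Theorem~\ref{thm:main} satisfies $n>2^h/(800h)>2^{h/4}$. So it tends to infinity with $h$, and $h<4\log n$.
Hence $h<\log n+\log(3200\log n)$, which gives the stated bound on $2h+3$.
\end{proof}

\section*{Conclusion}
For nondegenerate coverings, the separation condition of~\cite{GK} can be strengthened in two ways: from covering links of order $1$ to covering links of logarithmic order, and from one separating facet to logarithmically many on a single cone.
Neither bound can be improved by more than a constant factor, even for generic Q-matrices.
In particular, the implication from lazy surrounding to self surrounding observed in dimension $3$ does not extend to all dimensions.

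We have not determined the best constants in front of $\log n$, which lie between $1/2$ and $2$.
The minimality argument of Theorem~\ref{thm:main} locates the order $n$ only within a range, so we do not obtain the upper bounds for every large $n$.
Nor do we know the least order at which a nondegenerate Q-matrix with at least two dyads can have no self surrounded generator.
Finally, we do not know whether degenerate coverings of arbitrarily large order can have all their proper covering links of bounded order.

\end{document}
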